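\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.05in]{geometry}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A short proof of the bias and variance theorem for doubly robust censoring unbiased transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Sandqvist's theorem on pseudo-outcomes for right-censored processes under coarsening at random. The theorem writes the conditional bias as an integrated product of two nuisance errors, and it states that oracle pseudo-outcomes are more variable than the uncensored outcome except in a degenerate case. We derive all of this from one first-moment identity, obtained by conditioning on the full data. The variance of the censoring integral is never computed, either by expanding its square or by a martingale isometry. The degenerate case is identified by a measurability argument instead. No assumptions are added, and censoring distributions with atoms need no separate treatment.
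\end{abstract}

\noindent{\it Keywords:} Coarsening at random, double robustness, law of total variance, pseudo-outcomes, right-censoring.

\section{Introduction} \label{sec:Introduction}

Regression of an outcome $Y$ on covariates $W$ often has to be carried out although follow-up ends before $Y$ is known for some subjects. A convenient remedy is to replace $Y$ by a \textit{pseudo-outcome}, a function of the observed data with the same regression function, see~\citet{Fan:Gijbels:1994}. The usefulness of this substitution depends on the bias caused by wrong nuisance parameters and on the variance of the pseudo-outcome.

One line of work studies these questions for the doubly robust censoring unbiased transformation (DRCUT), developed for survival data by~\citet{Rubin:Van:2007} and~\citet{Steingrimsson.etal:2019}. \citet{Sandqvist:2026} extends it to functionals of a general right-censored process $X$. Theorem 2.1 of that paper gives a product representation of the conditional bias and a variance inequality with a condition for equality, and it is the basis for a censored-data version of the DR-learner of~\citet{Kennedy:2023}. The variance statement takes up the larger part of the proof. Following~\citet{Suzukawa:2004} and~\citet{Steingrimsson.etal:2019}, the squared pseudo-outcome is expanded into five terms, a double integral is symmetrized, and the result is rearranged by a second integration by parts and then bounded from below.

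A second line of work goes back to~\citet{Robins:Rotnitzky:1992}, see also~\citet{Van:Robins:2003} and~\citet{Tsiatis:2006}. It writes an augmented inverse probability weighted outcome as $Y$ plus an integral against the censoring martingale. The two summands are orthogonal, and the variance of the second is given by the martingale isometry. Recent uses of this representation and of the isometry are found in Section A.2 of~\citet{Fang:Li:2026} and Appendix C of~\citet{Mao:2026}, respectively. This is the shortest earlier route to results of this kind that we know of. It needs a suitable filtration, the martingale property, and the predictable variation, which has a correction term at atoms; see~\citet{Baer:Strawderman:2024} for a study of censoring martingales.

This paper proves the theorem without either variance computation. We calculate the mean of the pseudo-outcome given the whole process $X$. Averaging the result gives the bias. For the oracle pseudo-outcome $Y^\ast$, the result reads $\EE[Y^\ast \mid X]=Y$, so the variance cannot decrease and is unchanged only if $Y^\ast=Y$. But $Y^\ast$ is observed, so in that case $Y$ is already known whenever censoring occurs.

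The tools for the bias are those of~\citet{Sandqvist:2026}, namely the product rule and the tower property. The difference is that the identity is recorded given $X$, before averaging, so that it also serves for the variance. The resulting variance decomposition is the classical one behind the Rao--Blackwell theorem and corresponds to the orthogonality mentioned above. Our contribution is the observation that observability then settles the equality case, which makes the first moment sufficient for the entire theorem.

Section~\ref{sec:DRTransform} sets up the model and states the theorem, and Section~\ref{sec:Discussion} comments on the scope of the argument. In the supplementary material, Section~\ref{sec:Additional} relates it to the earlier proofs and Section~\ref{sec:Proof} contains the complete proof.

\section{Doubly robust censoring unbiased transformation} \label{sec:DRTransform}

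The setting is that of~\citet{Sandqvist:2026}. Let $X=(X(t))_{t\geq 0}$ be a c\`adl\`ag process with values in a metric space, and write $X^u=(X(u\wedge t))_{t\geq 0}$ for its history at time $u$. One observes $(C,X^C)$, where the censoring time $C$ takes values in $(0,\infty)$. The covariates $W$ are a function of $X(0)$. The outcome $Y=Y(X)$ is a real-valued function of $X^\eta$ for a fixed horizon $\eta$, and $\EE[Y^2]<\infty$. All functions are understood to be measurable, and relations between random variables hold almost surely under the true measure $\PP$.

\subsection{Transformation} \label{subsec:Transform}

Given $X=x$, the censoring time has density $r(c\mid x)$ with respect to a $\sigma$-finite measure $\mu$, which may have atoms. Two assumptions are placed on this density, the first in the formulation of~\citet{Van:2004}.

\begin{assumption} (Coarsening at random.) \label{assumption:CAR} \\
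One can write $r(c\mid x)=\tilde r(c,x^c)$ with $\tilde r$ measurable. \hfill $\diamond$
\end{assumption}

\begin{assumption} (Positivity.) \label{assumption:positivity} \\
There is a constant $\epsilon>0$ such that $\PP(C\geq\eta\mid X)\geq\epsilon$ for every realization of $X$. \hfill $\diamond$
\end{assumption}

\noindent Let $\PP_1$ and $\PP_2$ be probability measures serving as working models for the censoring and the outcome, and let $r_1$ be the censoring density under $\PP_1$. For $u\in[0,\eta)$, put
\begin{align*}
G(u)&=\PP(C>u\mid X), & \gamma(u)&=\frac{r(u\mid X)}{G(u-)}, & Q(u)&=\EE[Y\mid X^u],\\
G_1(u)&=\PP_1(C>u\mid X), & \gamma_1(u)&=\frac{r_1(u\mid X)}{G_1(u-)}, & Q_2(u)&=\EE_2[Y\mid X^u],
\end{align*}
where $G(u-)=\PP(C\geq u\mid X)$ and likewise for $G_1$. As in~\citet{Sandqvist:2026}, conditional moments given $X^u$ are fixed versions, jointly measurable in $(u,X^u)$. The DRCUT is
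\begin{equation} \label{eq:DRCUT}
Y^\ast_{\PP_1,\PP_2}=\frac{Y1_{(C\geq\eta)}}{G_1(\eta-)}+\int_{[0,\eta)}\frac{Q_2(u)}{G_1(u)}\Big(\diff 1_{(C\leq u)}-1_{(C\geq u)}\gamma_1(u)\diff\mu(u)\Big),
\end{equation}
and the oracle pseudo-outcome is $Y^\ast=Y^\ast_{\PP,\PP}$. Since $\PP_2$ is arbitrary, a statement about the conditional bias presupposes that the bias exists, meaning that the integral in~\eqref{eq:DRCUT} converges absolutely and $\EE[\,|Y^\ast_{\PP_1,\PP_2}|\mid W]<\infty$. We require nothing further of $\PP_2$. For the oracle pseudo-outcome, existence and square-integrability are proved below.

\begin{theorem} (Bias and variance of the DRCUT; \citealp{Sandqvist:2026}.) \label{thm:DRCUT} \\
Suppose that Assumptions~\ref{assumption:CAR} and~\ref{assumption:positivity} hold for both $\PP$ and $\PP_1$. Then
\begin{equation} \label{eq:bias}
\EE[Y^\ast_{\PP_1,\PP_2}-Y\mid W]=\EE\left[\int_{[0,\eta)}\big(Q(u)-Q_2(u)\big)\big(\gamma_1(u)-\gamma(u)\big)\frac{G(u-)}{G_1(u)}\diff\mu(u)\;\Big|\;W\right]
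\end{equation}
and
\begin{equation} \label{eq:variance}
\Var[Y^\ast\mid W]\geq\Var[Y\mid W].
\end{equation}
On the event $B$ where~\eqref{eq:variance} is an equality, the outcome is degenerate wherever censoring has mass:
\begin{equation} \label{eq:degenerate}
\int_{[0,\eta)}\Var[Y\mid X^u]\;\PP(C\in\diff u\mid X)=0.
\end{equation}
Moreover, for every $u\in[0,\eta)$, one has $\Var[Y\mid X^u]=0$ on $B\cap(\PP(C\leq u\mid X)>0)$.
\end{theorem}

\noindent Section~\ref{sec:Proof} of the supplementary material gives the proof. Condition~\eqref{eq:degenerate} is the degenerate case of the original theorem. The last assertion is a pointwise form of it, which the proof produces first and which has no exceptional set of times.

\begin{corollary} (Double robustness.) \\
If in addition $\PP_1=\PP$ or $\PP_2=\PP$, then $\EE[Y^\ast_{\PP_1,\PP_2}\mid W]=\EE[Y\mid W]$.
\end{corollary}

\noindent Indeed, either condition makes a factor in~\eqref{eq:bias} vanish.

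\begin{remark} (Other pseudo-outcomes.) \label{rmk:other} \\
The proof of the variance statements uses only that $Y^\ast$ is a square-integrable function of $(C,X^C)$ with $\EE[Y^\ast\mid X]=Y$. They therefore hold for every such function, including $Y1_{(C\geq\eta)}/G(\eta-)$ and any square-integrable $Y^\ast_{\PP,\PP_2}$. Unbiasedness given $W$ would not suffice: the imputation $\EE[Y\mid C,X^C]$ has the correct regression function, but its variance given $W$ is at most that of $Y$. This is the reason for conditioning on $X$. \hfill $\triangledown$
\end{remark}

\section{Discussion} \label{sec:Discussion}

The particular form of the DRCUT matters for its mean given the full data and for its integrability. The variance inequality and its equality case then follow from properties shared by all observable pseudo-outcomes that are unbiased given $X$. The argument does not evaluate the excess variance, for which the martingale isometry remains the natural tool. That value is not part of the theorem, and the oracle efficiency results of~\citet{Sandqvist:2026}, which are not revisited here, use the theorem only through~\eqref{eq:bias} and~\eqref{eq:variance}.

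\appendix
\section*{Supplementary Material}

Section~\ref{sec:Proof} can be read on its own and uses nothing from Section~\ref{sec:Additional}. Integrals without a stated domain are over $[0,\eta)$. The only fact needed from Stieltjes calculus is the product rule
\begin{equation} \label{eq:product}
\diff(ab)(u)=a(u-)\diff b(u)+b(u)\diff a(u)
\end{equation}
for right-continuous functions $a$ and $b$ of finite variation.

\section{Additional discussions} \label{sec:Additional}

\subsection{Censoring distributions with atoms}

The calculation in Section E.2 of the supplement to the arXiv version of~\citet{Sandqvist:2026} replaces a symmetric double integral by twice the integral over $\{v\leq u\}$. This counts the diagonal twice, which matters when $C$ has atoms. The expression obtained there for the excess variance is
\[
\EE\left[\int\left(\frac{Y^2}{G(u-)}+\frac{Q(u)^2}{G(u)}-\frac{2Q(u)^2}{G(u-)}\right)\frac{\PP(C\in\diff u\mid X)}{G(u)}\;\Big|\;W\right].
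\]
If $Y=1$ and $C$ is uniform on $\{\eta/2,\eta\}$ and independent of $X$, this equals $1$, although $Y^\ast=1$ has no variance. The surplus is discarded by the next inequality of that proof, so its conclusion is unaffected. The present proof has no such diagonal to account for.

\subsection{The degenerate case}

Although the theorem does not assert it, condition~\eqref{eq:degenerate} holding almost surely is also sufficient for equality. Let $L(u)=1_{(C>u)}/G(u)$. Applying~\eqref{eq:product} to $LG$ shows that the integral in the definition of $Y^\ast$ is $-\int Q\diff L$. This gives the identity of~\citet{Robins:Rotnitzky:1992},
\[
Y^\ast=YL(\eta-)-\int Q\diff L=Y+\int(Y-Q)\diff L.
\]
Since $r(u\mid X)$ is a function of $X^u$, taking expectations in~\eqref{eq:degenerate} yields $\EE\int(Y-Q(u))^2r(u\mid X)\diff\mu(u)=0$. Thus $Q(u)=Y$ for $\PP(C\in\diff u\mid X)$-almost every $u<\eta$, and $Q(C)=Y$ on $(C<\eta)$. Hence $Y^\ast=Y$.

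Equality does not force degeneracy at every single point where a given version of the density is positive. Take $\eta=2$, $X(t)=\max(t-1,0)\,Y$ for a fair random sign $Y$, and an independent $C$ with density $1/2$ on $[1,3]$. Then~\eqref{eq:degenerate} holds, but $\Var[Y\mid X^1]=1$. This is why the degenerate case is expressed through the censoring distribution in Theorem~\ref{thm:DRCUT}.

\section{Proof of Theorem~\ref{thm:DRCUT}} \label{sec:Proof}

By Assumption~\ref{assumption:CAR}, any integrable function $f(C,X^C)$ of the observed data satisfies
\begin{equation} \label{eq:CAR}
\EE[f(C,X^C)1_{(C\leq u)}\mid X]=\int_{[0,u]}f(c,X^c)\,\tilde r(c,X^c)\diff\mu(c),\quad\text{a function of }X^u.
\end{equation}
Taking $f=1$ under $\PP$ and $\PP_1$ shows that $G(u)$ and $G_1(u)$ are functions of $X^u$. The same is then true of their left limits, of the two hazards, and of
\[
k(u)=\big(\gamma_1(u)-\gamma(u)\big)\frac{G(u-)}{G_1(u)}.
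\]
In particular,~\eqref{eq:DRCUT} is a function of $(C,X^C)$, as it involves no time after $C$. The integrability needed in the next two subsections is verified in Section~\ref{subsec:integrability}.

\subsection{Proof of conditional expectation result} \label{subsec:mean}

\begin{proof}
Let $R=G/G_1$. The product rule for $G=RG_1$ reads
\[
-\gamma(u)G(u-)\diff\mu(u)=-\gamma_1(u)G(u-)\diff\mu(u)+G_1(u)\diff R(u).
\]
Thus $\diff R=k\diff\mu$ and $R(\eta-)=1+\int k\diff\mu$, which is the scalar Duhamel equation \citep[see][]{Gill:Johansen:1990}. Given $X$, the measure in parentheses in~\eqref{eq:DRCUT} has mean $(\gamma(u)-\gamma_1(u))G(u-)\diff\mu(u)$. Hence
\begin{equation} \label{eq:key}
\EE[Y^\ast_{\PP_1,\PP_2}\mid X]=YR(\eta-)-\int Q_2\,k\diff\mu=Y+\int(Y-Q_2)\,k\diff\mu.
\end{equation}
Both $W$ and $k(u)$ are functions of $X^u$, and $\EE[Y-Q(u)\mid X^u]=0$. By Fubini's theorem, $\int(Y-Q)\,k\diff\mu$ therefore has mean zero given $W$. Subtracting it from~\eqref{eq:key} and conditioning on $W$ gives~\eqref{eq:bias}.
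\end{proof}

\subsection{Proof of conditional variance result} \label{subsec:variance}

\begin{proof}
For $\PP_1=\PP$ one has $k=0$, so~\eqref{eq:key} says that $\EE[Y^\ast\mid X]=Y$. By the law of total variance,
\[
\Var[Y^\ast\mid W]=\Var[Y\mid W]+\EE[(Y^\ast-Y)^2\mid W].
\]
This proves~\eqref{eq:variance} and shows that $Y=Y^\ast$ on $B\in\sigma(W)$. Fix $u\in[0,\eta)$. Multiplying by $1_{(C\leq u)}$ and conditioning on $X$ gives
\[
Y\,\PP(C\leq u\mid X)=\EE[Y^\ast 1_{(C\leq u)}\mid X]\qquad\text{on }B.
\]
By~\eqref{eq:CAR}, both $\PP(C\leq u\mid X)$ and the right-hand side are functions of $X^u$. On the event $B\cap(\PP(C\leq u\mid X)>0)\in\sigma(X^u)$, the outcome $Y$ is their ratio, so $\Var[Y\mid X^u]=0$ there. The times with $\PP(C\leq u\mid X)=0$ form an initial interval of $\PP(C\in\diff u\mid X)$-measure zero, so~\eqref{eq:degenerate} follows by Tonelli's theorem.
\end{proof}

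\subsection{Integrability} \label{subsec:integrability}

\textit{Termwise conditioning in~\eqref{eq:key}.} The integral in~\eqref{eq:DRCUT} converges absolutely on $(C\geq\eta)$, which has positive probability given $X$. Hence $\int|Q_2|\gamma_1/G_1\diff\mu<\infty$. The first term and the hazard term of~\eqref{eq:DRCUT} are thus bounded by finite functions of $X$. The remaining jump term is integrable given $X$ because $Y^\ast_{\PP_1,\PP_2}$ is.

\medskip\noindent
\textit{Fubini's theorem in Section~\ref{subsec:mean}.} Positivity gives $|k|\leq\epsilon^{-2}(r+r_1)$, where $\epsilon$ is the smaller of the constants for $\PP$ and $\PP_1$. By the conditional Jensen inequality,
\[
\EE\int|Qk|\diff\mu\leq\EE\int|Yk|\diff\mu\leq2\epsilon^{-2}\,\EE|Y|<\infty.
\]

\noindent
\textit{Existence and square-integrability of $Y^\ast$.} With $V=|Q(C)|1_{(C<\eta)}$, the three terms of $Y^\ast$ are bounded in absolute value by $|Y|/\epsilon$, $V/\epsilon$, and $\EE[V\mid X]/\epsilon^2$. These are square-integrable because, by the same inequality,
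\[
\EE[V^2]=\EE\int Q^2r\diff\mu\leq\EE\int Y^2r\diff\mu\leq\EE[Y^2].
\]
This completes the proof of Theorem~\ref{thm:DRCUT}. \qed

\end{document}
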